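# A Short Convergence Proof for the Smoothing Newton Method for Least Squares Covariance Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Sun introduced an inexact smoothing Newton method, based on the Chen–Harker–Kanzow–Smale function, for least squares covariance matrix problems with equality and inequality constraints. They showed that its residuals tend to zero, that its iterates are bounded under a generalized Slater condition, and that it converges quadratically under constraint nondegeneracy. We give a short, self-contained proof of all three assertions, for the same algorithm and under the same assumptions. The proof uses only linear algebra, calculus and compactness. In particular, the quadratic linearization estimate for the smoothed semidefinite projection is obtained directly from Euler's identity and two entrywise bounds.

**Key words:** covariance matrix, smoothing Newton method, constraint nondegeneracy, quadratic convergence.

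**AMS subject classifications:** 49M15, 90C22, 90C25

## 1 Introduction

This paper concerns the least squares covariance matrix (LSCM) problem

$$
\begin{array}{ll}
\min & \frac12\|X-C\|^2\\
\text{s.t.} & \langle A_i,X\rangle=b_i,\quad i=1,\dots,p,\\
& \langle A_i,X\rangle\ge b_i,\quad i=p+1,\dots,m,\\
& X\in\mathcal S^n_+ .
\end{array}\tag{1}
$$

The data are $b\in\mathbb R^m$ and matrices $C,A_1,\dots,A_m$ in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices. This space carries the trace inner product and the Frobenius norm, and $\mathcal S^n_+$ is its positive semidefinite cone.

Malick [14] and Boyd and Xiao [3] approached (1) through its Lagrangian dual. For the nearest correlation matrix problem, Qi and Sun [15] solved the dual by a quadratically convergent semismooth Newton method. To handle inequality constraints, Gao and Sun [10] designed an inexact and regularized version of the smoothing Newton method of Qi, Sun, and Zhou [16]; see also [19] for the regularization. Their main result consists of Theorems 4.1 and 4.4 of [10] and has three parts:

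(a) The method is well defined, its residuals tend to zero, and every accumulation point solves the reformulated equation.

(b) Under the generalized Slater condition, the iterates are bounded.

(c) Under constraint nondegeneracy at the solution of (1), the whole sequence converges quadratically to its accumulation point.

Throughout, we refer to the June 2008 version of [10] and to the smoothing function used there.

The proof in [10] rests on three substantial results. These are the strong semismoothness of the smoothed projection, due to Sun, Sun, and Qi [21] following Sun and Sun [20]; the description of its B-subdifferential by Chan and Sun [4]; and a theorem of Ravindran and Gowda [18] on $P_0$-functions, which comes from degree theory. The more recent analysis of a smoothing method for semidefinite programming by Liang, Sun, and Toh [12] also goes through semismoothness and B-subdifferentials. The methods of [9, 13] weaken the regularity assumptions by adding a spectral correction, and they too use semismoothness. Dai, Diao, Liu, and Zhang [6] use self-concordance to bound the complexity of a different, path-following method.

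One may ask how much of this theory (a)–(c) require. The iterates never leave the half-space on which the reformulated equation is smooth, and we show that three direct estimates on this half-space suffice.

* By Euler's identity, the linearization error of the smoothed projection has a two-term closed form. Each of its entries is of second order, by one of two short bounds (Proposition 2.2). This replaces the semismoothness theorem.
* A lower bound on the ordinary derivative, inequality (6), survives passage to the limit. This replaces the description of the B-subdifferential.
* A single a priori inequality, (14), gives both (a) and (b). This replaces the theory of $P_0$-functions.

What we contribute is the proof, and several of its ingredients are known. The estimate in Proposition 2.2 is due to [20, 21]. Differentiating the matrix square root through a Lyapunov equation and separating small from large eigenvalues are familiar from that work; see also [5], which uses the complementarity identity in (4). Our derivation needs no perturbation result for eigenvalues or eigenvectors, and we have not seen it elsewhere. The sign argument behind (12) appears in [10, Proposition 4.3], and the dual form (20) of nondegeneracy is standard [1, 10]. The line search and local arguments are the usual ones for inexact and nonsmooth Newton methods [7, 8, 11, 16, 17]. We prove all of these facts where they are needed.

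Section 2 contains the three estimates. Section 3 states the algorithm and examines a single iteration. Section 4 proves (a)–(c), and Section 5 concludes.

## 2 Preliminaries on matrix-valued functions

Let $\mathcal AX:=(\langle A_i,X\rangle)_{i=1}^m$, so that $\mathcal A^*y=\sum_i y_iA_i$. Put $q:=m-p$, $Q:=\{0\}^p\times\mathbb R^q_+$ and $Q^+:=\mathbb R^p\times\mathbb R^q_+$. A matrix $X$ is feasible for (1) when $X\succeq0$ and $\mathcal AX-b\in Q$. An index $i$ is *inactive* at such an $X$ if $\langle A_i,X\rangle>b_i$. The generalized Slater condition is

$$
\begin{cases}
A_1,\dots,A_p\text{ are linearly independent,}\\
\text{there is a feasible }X^0\succ0\text{ at which every }i>p\text{ is inactive.}
\end{cases}\tag{2}
$$

For $\varepsilon\in\mathbb R$ and $Z\in\mathcal S^n$, define

$$
S=S(\varepsilon,Z):=(\varepsilon^2I+Z^2)^{1/2},\qquad U=\Phi(\varepsilon,Z):=\tfrac12(S+Z).\tag{3}
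$$

We write $\phi$ for $\Phi$ when $n=1$. The map $\Phi$ is continuous, and $\Phi(0,\cdot)$ is the projection onto $\mathcal S^n_+$. Diagonalizing $Z$ shows that

$$
U\succeq0,\qquad U-Z\succeq0,\qquad U(U-Z)=\tfrac14\varepsilon^2I.\tag{4}
$$

The matrix square root is smooth on the positive definite matrices, so $S$ and $\Phi$ are smooth for $\varepsilon>0$. Let $S'(\nu,H)$ be the derivative of $S$ at $(\varepsilon,Z)$ in the direction $(\nu,H)$. Differentiating $S^2=\varepsilon^2I+Z^2$ gives

$$
S\,S'(\nu,H)+S'(\nu,H)\,S=2\varepsilon\nu I+ZH+HZ .
$$

In an orthonormal eigenbasis of $Z$ we have $Z=\operatorname{diag}(\lambda_i)$ and $S=\operatorname{diag}(s_i)$, with $s_i=(\varepsilon^2+\lambda_i^2)^{1/2}$. Hence

$$
S'(\nu,H)=\Gamma\circ H+\varepsilon\nu S^{-1},\qquad \Gamma_{ij}:=\frac{\lambda_i+\lambda_j}{s_i+s_j}\in(-1,1),\tag{5}
$$

where $\circ$ is the entrywise product. The next two statements are invariant under orthogonal changes of basis, so we prove them in this basis.

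**Lemma 2.1** *The derivative of $\Phi$ is bounded on $\{\varepsilon>0\}$, and $\Phi$ is Lipschitz continuous on $\{\varepsilon\ge0\}$. For $\varepsilon>0$ and $H\in\mathcal S^n$,*

$$
\|S\|\,\langle H,\Phi'_Z(\varepsilon,Z)H\rangle\ \ge\ \|U^{1/2}H\|^2.\tag{6}
$$

**Proof.** The derivative is bounded by (5), since $\varepsilon\le s_i$. The Lipschitz property follows and extends to $\varepsilon=0$ by continuity. With $u_i:=(s_i+\lambda_i)/2\ge0$,

$$
\langle H,\Phi'_Z(\varepsilon,Z)H\rangle=\sum_{i,j}\frac{u_i+u_j}{s_i+s_j}H_{ij}^2\ \ge\ \frac1{\|S\|}\sum_{i,j}u_iH_{ij}^2 .\qquad\square
$$

**Proposition 2.2** *For each $\bar Z\in\mathcal S^n$ there is a constant $c$ such that, for all $\varepsilon>0$ and $Z\in\mathcal S^n$,*

$$
\|\Phi(\varepsilon,Z)-\Phi(0,\bar Z)-\Phi'(\varepsilon,Z)(\varepsilon,Z-\bar Z)\|\le c\,\|(\varepsilon,Z-\bar Z)\|^2.\tag{7}
$$

**Proof.** Put $\bar S:=(\bar Z^2)^{1/2}$ and $d:=\|(\varepsilon,Z-\bar Z)\|$. Fix $\gamma>0$ such that every nonzero eigenvalue of $\bar Z$ has modulus at least $\gamma$. By (5), the derivative in the direction $(\varepsilon,Z)$ is $(Z^2+\varepsilon^2I)S^{-1}=S$. This is Euler's identity. Hence twice the matrix on the left of (7) equals

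$$
T:=S-\bar S-S'(\varepsilon,Z-\bar Z)=\Gamma\circ\bar Z-\bar S.\tag{8}
$$

We bound each entry of $T$.

*Case 1: $s_i+s_j\ge\gamma/2$.* Since $S^2=\varepsilon^2I+Z^2$ and $\bar S^2=\bar Z^2$,

$$
(s_i+s_j)T_{ij}=\big[Z\bar Z+\bar ZZ-S\bar S-\bar SS\big]_{ij}
=\big[(S-\bar S)^2-(Z-\bar Z)^2-\varepsilon^2I\big]_{ij}.
$$

By Lemma 2.1, $\|S-\bar S\|=O(d)$ with a constant depending only on $n$. Thus $T_{ij}=O(d^2/\gamma)$.

*Case 2: $s_i+s_j<\gamma/2$.* Here $|\lambda_i|<\gamma/2$, so every eigenvalue $\mu$ of $\bar Z$, zero or not, satisfies $|\mu|\le2|\mu-\lambda_i|$. For the $i$th unit vector $e_i$, this gives

$$
\|\bar Ze_i\|\le2\|(\bar Z-\lambda_iI)e_i\|=2\|(\bar Z-Z)e_i\|\le2d .
$$

The same holds for $j$. Now $\bar Z=\bar Z\bar Z^\dagger\bar Z$ and $\bar S=\bar Z\bar S^\dagger\bar Z$, where both pseudoinverses have spectral norm at most $1/\gamma$. So $|\bar Z_{ij}|$ and $|\bar S_{ij}|$ are at most $4d^2/\gamma$, and (8) gives $|T_{ij}|\le8d^2/\gamma$. $\square$

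We now recall the equation solved in [10]. Define $\psi_i(\varepsilon,z):=z_i$ for $i\le p$ and $\psi_i(\varepsilon,z):=\phi(\varepsilon,z_i)$ for $i>p$. With a point $x=(\varepsilon,y)\in\mathbb R\times\mathbb R^m$ we associate

$$
Z:=C+\mathcal A^*y,\qquad U:=\Phi(\varepsilon,Z),\qquad g:=\mathcal AU-b,\qquad z:=y-g .
$$

For a fixed $\kappa>0$, let

$$
G(x):=y-\psi(\varepsilon,z)+\kappa|\varepsilon|y,\qquad E(x):=\begin{bmatrix}\varepsilon\\ G(x)\end{bmatrix}.\tag{9}
$$

A point $\bar x=(\bar\varepsilon,\bar y)$, with associated $\bar Z$ and $\bar g$, is a zero of $E$ exactly when

$$
\bar\varepsilon=0,\qquad \bar y\in Q^+,\qquad \bar g\in Q,\qquad \langle\bar y,\bar g\rangle=0.\tag{10}
$$

In that case $\overline X:=\Phi(0,\bar Z)$ is the unique solution of (1). Indeed, it is feasible, and for every feasible $X$, (4) and (10) give

$$
\langle\overline X-C,X-\overline X\rangle=\langle\overline X-\bar Z,X\rangle+\langle\bar y,\mathcal AX-b\rangle\ge0 .
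$$

For $\varepsilon>0$, the chain rule yields

$$
E'(x)=\begin{bmatrix}1&0\\ G'_\varepsilon(x)&J\end{bmatrix},\qquad J:=(1+\kappa\varepsilon)I-D+DM.\tag{11}
$$

Here $D:=\psi'_z(\varepsilon,z)$ is diagonal with entries in $[0,1]$, and $M:=\mathcal A\,\Phi'_Z(\varepsilon,Z)\mathcal A^*$ is positive semidefinite by (6).

For any diagonal $D$ with entries in $[0,1]$, any matrix $M$ and any $t\ge0$, we have

$$
\big((1+t)I-D+DM\big)h=0\quad\Longrightarrow\quad
\begin{cases}
h_i=0\ \text{ whenever }D_{ii}=0,\\
\langle h,Mh\rangle\le-t\|h\|^2 .
\end{cases}\tag{12}
$$

To see this, look at row $i$. If $D_{ii}=0$, it says that $h_i=0$. Otherwise it gives $h_i(Mh)_i=-(1+t-D_{ii})h_i^2/D_{ii}\le-th_i^2$. Now sum over $i$.

**Proposition 2.3** *The map $E$ has the following properties.*

(i) *$E'(x)$ is nonsingular whenever $\varepsilon>0$.*

(ii) *Let $E(\bar x)=0$ and $d:=\|x-\bar x\|$. As $x\to\bar x$ with $\varepsilon>0$,*

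$$
E'(x)=O(1),\qquad E(x)=O(d),\qquad E(x)-E'(x)(x-\bar x)=O(d^2).\tag{13}
$$

(iii) *For each $\hat\varepsilon>0$ there is a constant $c$ such that, for all $\varepsilon\in(0,\hat\varepsilon]$ and $y\in\mathbb R^m$,*

$$
\tfrac12\|U\|^2+\kappa\varepsilon\|y\|^2\ \le\ \langle b,y\rangle+c+c\,\|G(x)\|\,(1+\|y\|).\tag{14}
$$

**Proof.** (i) Apply (12) with $t=\kappa\varepsilon>0$, and use $M\succeq0$.

(ii) The first two estimates follow from Lemma 2.1, as does $z-\bar z=O(d)$, where $\bar z:=\bar y-\bar g$. Proposition 2.2, applied to $\Phi$ and then to $\phi$, gives

$$
z-\bar z=z'(x)(x-\bar x)+O(d^2),\qquad
\psi(\varepsilon,z)-\psi(0,\bar z)=\psi'(\varepsilon,z)(\varepsilon,z-\bar z)+O(d^2).
$$

Substitute the first relation into the second, recalling that $\psi'$ is bounded. This proves the third estimate, because the other terms of $E$ are polynomial on $\{\varepsilon\ge0\}$.

(iii) Put $f:=G(x)$, $t:=\kappa\varepsilon$ and $w:=\psi(\varepsilon,z)$. Then $w=(1+t)y-f$ and $w-z=g+ty-f$. By (4) with $n=1$, we have $\langle w,w-z\rangle=q\varepsilon^2/4$. Expanding this identity gives

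$$
(1+t)\big(\langle y,g\rangle+t\|y\|^2\big)=\tfrac14q\varepsilon^2+\langle f,\,g+(1+2t)y\rangle-\|f\|^2 .
$$

Since $\|g\|=O(1+\|y\|)$ by Lemma 2.1, there is a constant $c_1$ with

$$
\langle y,g\rangle+t\|y\|^2\le c_1+c_1\|f\|(1+\|y\|).
$$

On the other hand, (4) gives

$$
\langle y,g\rangle+\langle b,y\rangle=\langle Z-C,U\rangle=\|U\|^2-\tfrac14n\varepsilon^2-\langle C,U\rangle\ \ge\ \tfrac12\|U\|^2-\tfrac12\|C\|^2-\tfrac14n\hat\varepsilon^2 .
$$

The last two displays imply (14). $\square$

## 3 The inexact smoothing Newton method

Let $\varphi(x):=\|E(x)\|^2$. The following is Algorithm 3.1 of [10], applied to the map (9).

**Algorithm 3.1**

**Step 0.** Fix $r,\eta,\rho,\tau\in(0,1)$, $\sigma\in(0,1/2)$, $\hat\tau\ge1$ and $\hat\varepsilon>0$ with $\delta:=\sqrt2\max\{r\hat\varepsilon,\eta\}<1$. Start at $k=0$ from $x^0=(\hat\varepsilon,y^0)$, with any $y^0\in\mathbb R^m$.

**Step 1.** Stop if $E(x^k)=0$. Otherwise put $\zeta_k:=r\min\{1,\varphi(x^k)\}$ and $\eta_k:=\min\{\tau,\hat\tau\|E(x^k)\|\}$.

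**Step 2.** Choose any $\Delta x^k=(\Delta\varepsilon^k,\Delta y^k)$ such that

$$
E(x^k)+E'(x^k)\Delta x^k=\begin{bmatrix}\zeta_k\hat\varepsilon\\ R_k\end{bmatrix},\tag{15}
$$

where the residual $R_k$ satisfies

$$
\|R_k\|\le\min\big\{\eta_k\|G(x^k)+G'_\varepsilon(x^k)\Delta\varepsilon^k\|,\ \eta\|E(x^k)\|\big\}.\tag{16}
$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$
\varphi(x^k+\alpha\Delta x^k)\le[1-2\sigma(1-\delta)\alpha]\,\varphi(x^k).\tag{17}
$$

**Step 4.** Put $x^{k+1}:=x^k+\alpha_k\Delta x^k$, increase $k$ by one, and return to Step 1.

**Lemma 3.2** *Algorithm 3.1 is well defined and never stops. For every $k$,*

$$
\hat\varepsilon\ge\varepsilon^k\ge\zeta_k\hat\varepsilon>0,\tag{18}
$$

$$
\varphi'(x^k)\Delta x^k\le-2(1-\delta)\varphi(x^k).\tag{19}
$$

**Proof.** Clearly (18) holds for $k=0$. Suppose that it holds for some $k$. Then $E(x^k)\ne0$, and by Proposition 2.3(i), Step 2 can be carried out, for instance with $R_k=0$.

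Since $\zeta_k\le r\|E(x^k)\|$, the right side of (15) has norm at most $\delta\|E(x^k)\|$. Taking the inner product of (15) with $2E(x^k)$ gives (19). As $\sigma<1$, the line search terminates.

The first row of (15) reads $\varepsilon^k+\Delta\varepsilon^k=\zeta_k\hat\varepsilon$, so $\varepsilon^{k+1}\in[\zeta_k\hat\varepsilon,\varepsilon^k]$. Also $\zeta_{k+1}\le\zeta_k$ by (17), and $\zeta_{k+1}>0$ because $\varepsilon^{k+1}>0$. Hence (18) holds for $k+1$. $\square$

**Lemma 3.3** *Let $\bar x$ be an accumulation point of $\{x^k\}$ with $E(\bar x)=0$. Suppose that $E'(x)^{-1}=O(1)$ as $x\to\bar x$ with $\varepsilon>0$. Then $x^k\to\bar x$ and $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2)$.*

**Proof.** Put $d_k:=\|x^k-\bar x\|$, and consider any $k$ for which $d_k$ is small enough. All constants below are independent of $k$. By (13),

$$
x^k-\bar x=E'(x^k)^{-1}E(x^k)+O(d_k^2),
$$

and therefore $d_k=O(\|E(x^k)\|)$.

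By (18), $|\Delta\varepsilon^k|\le\varepsilon^k\le d_k$. Then (13) and (16) show that the right side of (15) is $O(d_k^2)$. Consequently

$$
\Delta x^k=-E'(x^k)^{-1}E(x^k)+O(d_k^2)=\bar x-x^k+O(d_k^2).
$$

The first coordinate of $x^k+\Delta x^k$ is positive, so (13) gives

$$
\|E(x^k+\Delta x^k)\|=O(d_k^2)=O(\|E(x^k)\|^2).
$$

Thus (17) holds with $\alpha=1$. It follows that $d_{k+1}=O(d_k^2)$, and in particular $d_{k+1}\le d_k/2$. Some $d_k$ is small enough because $\bar x$ is an accumulation point, and induction completes the proof. $\square$

## 4 Convergence for the LSCM problem

One condition governs both boundedness and the rate of convergence. We call a feasible matrix $X$ *regular* if, for $h\in\mathbb R^m$,

$$
X\mathcal A^*h=0\ \text{ and }\ h_i=0\text{ for all }i\text{ inactive at }X\quad\Longrightarrow\quad h=0.\tag{20}
$$

The matrix $X^0$ in (2) is regular. Indeed, it is invertible, so the hypothesis of (20) says that $h_i=0$ for $i>p$ and $\sum_{i\le p}h_iA_i=0$.

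**Theorem 4.1** *Algorithm 3.1 is well defined and generates an infinite sequence $\{x^k\}$ satisfying (18). Moreover, $\varphi(x^k)\to0$, so every accumulation point is a zero of $E$. If (1) has a regular feasible point, and in particular if the generalized Slater condition (2) holds, then $\{x^k\}$ is bounded.*

**Proof.** The first assertion is Lemma 3.2. By (17), $\varphi(x^k)$ decreases to a limit $\bar\varphi\ge0$.

Suppose that $\bar\varphi>0$. By (18), the $\varepsilon^k$ are bounded away from zero. Since $G(x^k)$ is bounded, (14) shows that $\{y^k\}$ is bounded. The iterates therefore lie in a compact subset of $\{\varepsilon>0\}$. On this set $E'(x)^{-1}$ is bounded, so $\{\Delta x^k\}$ is bounded by (15). As $\varphi'$ is uniformly continuous near this set, (19) gives

$$
\varphi(x^k+\alpha\Delta x^k)\le[1-2(1-\delta)\alpha]\,\varphi(x^k)+o(\alpha)\qquad(\alpha\downarrow0),
$$

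uniformly in $k$. Because $\varphi(x^k)\ge\bar\varphi$ and $\sigma<1$, the test (17) holds for all $\alpha$ below a positive threshold independent of $k$. Thus $\inf_k\alpha_k>0$, and $\varphi(x^k)$ decreases geometrically. This contradiction shows that $\bar\varphi=0$.

Now let $X^0$ be a regular feasible point. Suppose that, along a subsequence, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to h$. Write $U^k:=\Phi(\varepsilon^k,C+\mathcal A^*y^k)$, and recall that $\varepsilon^k\to0$ and $G(x^k)\to0$. Dividing (14) by $\|y^k\|$ gives $\langle b,h\rangle\ge0$ in the limit. Dividing it by $\|y^k\|^2$ gives $U^k/\|y^k\|\to0$. By (4) and (9),

$$
C+\mathcal A^*y^k\preceq U^k,\qquad (1+\kappa\varepsilon^k)y^k-G(x^k)\in Q^+ .
$$

Dividing these relations by $\|y^k\|$ yields $\mathcal A^*h\preceq0$ and $h\in Q^+$. Hence both terms on the left of

$$
\langle-\mathcal A^*h,X^0\rangle+\langle h,\mathcal AX^0-b\rangle=-\langle b,h\rangle\le0
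$$

are nonnegative, so both vanish. The first then gives $X^0\mathcal A^*h=0$, and the second gives $h_i=0$ for every $i$ inactive at $X^0$. By (20), $h=0$, which contradicts $\|h\|=1$. $\square$

We turn to the rate of convergence. For a closed convex set $K$ and $a\in K$, the tangent cone $T_K(a)$ is the closure of $\mathbb R_+(K-a)$. Put $\operatorname{lin}T_K(a):=T_K(a)\cap(-T_K(a))$. *Constraint nondegeneracy* holds at a feasible $X$ if

$$
\big\{(\mathcal AB,B):B\in\mathcal S^n\big\}+\Big(\operatorname{lin}T_Q(\mathcal AX-b)\times\operatorname{lin}T_{\mathcal S^n_+}(X)\Big)=\mathbb R^m\times\mathcal S^n.\tag{21}
$$

This is condition (49) of [10].

**Lemma 4.2** *If constraint nondegeneracy holds at a feasible $X$, then $X$ is regular.*

**Proof.** Let $h$ satisfy the hypothesis of (20). It suffices to show that $(h,-\mathcal A^*h)$ is orthogonal to the left side of (21). It is clearly orthogonal to every $(\mathcal AB,B)$.

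A vector in $\operatorname{lin}T_Q(\mathcal AX-b)$ can be nonzero only at inactive indices, so it is orthogonal to $h$.

Since $X\mathcal A^*h=0$, the spectral decomposition writes $\mathcal A^*h$ as a linear combination of matrices $vv^T$ with $Xv=0$. For such $v$ we have $v^TBv\ge0$ for all $B\in T_{\mathcal S^n_+}(X)$, and hence $v^TBv=0$ for all $B\in\operatorname{lin}T_{\mathcal S^n_+}(X)$. So $\mathcal A^*h$ is orthogonal to this subspace. $\square$

**Proposition 4.3** *Let $\bar x=(0,\bar y)$ be a zero of $E$, and suppose that $\overline X=\Phi(0,C+\mathcal A^*\bar y)$ is regular. Then $E'(x)^{-1}=O(1)$ as $x\to\bar x$ with $\varepsilon>0$.*

**Proof.** By (11) and (13), it suffices to bound $J^{-1}$. If this fails, there are points $x^j\to\bar x$ with $\varepsilon^j>0$ and unit vectors $h^j$ such that $J^jh^j\to0$. The corresponding matrices $D^j$ and $M^j$ are bounded by Lemma 2.1. Passing to a subsequence, let $(h^j,D^j,M^j)\to(h,\bar D,\bar M)$. Then $\|h\|=1$ and

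$$
(I-\bar D+\bar D\bar M)h=0 .
$$

If $i$ is inactive at $\overline X$, then $\bar y_i=0$ by (10). Thus $\bar z_i=-\bar g_i<0$, and

$$
\bar D_{ii}=\tfrac12\big(1+\bar z_i/|\bar z_i|\big)=0 .
$$

By (12) with $t=0$, we have $h_i=0$ for every inactive $i$, and $\langle h,\bar Mh\rangle\le0$. Now apply (6) at $x^j$ with $H=\mathcal A^*h$, and let $j\to\infty$:

$$
\|\overline X^{1/2}\mathcal A^*h\|^2\le\|S(0,\bar Z)\|\,\langle h,\bar Mh\rangle\le0 .
$$

Hence $\overline X\mathcal A^*h=0$. By (20), $h=0$, a contradiction. $\square$

**Theorem 4.4** *Suppose that (1) is feasible and that constraint nondegeneracy (21) holds at its solution $\overline X$. Then the whole sequence generated by Algorithm 3.1 converges to a zero $(0,\bar y)$ of $E$, with $\overline X=\Phi(0,C+\mathcal A^*\bar y)$, and*

$$
\|(\varepsilon^{k+1},\,y^{k+1}-\bar y)\|=O\big(\|(\varepsilon^k,\,y^k-\bar y)\|^2\big).
$$

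**Proof.** By Lemma 4.2, $\overline X$ is regular. By Theorem 4.1, the iterates have an accumulation point $(0,\bar y)$, and it is a zero of $E$. As noted after (10), $\Phi(0,C+\mathcal A^*\bar y)=\overline X$. Proposition 4.3 and Lemma 3.3 complete the proof. $\square$

Theorems 4.1 and 4.4 contain the theorems with the same numbers in [10]. Strict complementarity is not assumed. We did not need to assume (2) or the existence of an accumulation point in Theorem 4.4, which agrees with the known fact that nondegeneracy implies Robinson's constraint qualification [2].

## 5 Conclusions

We have reproved the convergence theorem of Gao and Sun for the LSCM problem using ordinary derivatives alone. Inequality (14) shows that the residuals vanish and, under the generalized Slater condition, that the iterates are bounded. Under constraint nondegeneracy, inequality (6) bounds the inverse Newton matrices, and formula (8) then leads to the quadratic rate. The argument uses the identity $S^2=\varepsilon^2I+Z^2$, and we make no claim about other smoothing functions.

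## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming 77 (1997), pp. 111–128.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] S. Boyd and L. Xiao, *Least-squares covariance matrix adjustment*, SIAM Journal on Matrix Analysis and Applications 27 (2005), pp. 532–546.

[4] Z. X. Chan and D. F. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM Journal on Optimization 19 (2008), pp. 370–396.

[5] X. Chen and P. Tseng, *Non-interior continuation methods for solving semidefinite complementarity problems*, Mathematical Programming 95 (2003), pp. 431–474.

[6] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376.

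[7] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM Journal on Numerical Analysis 19 (1982), pp. 400–408.

[8] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods*, SIAM Journal on Optimization 4 (1994), pp. 393–422.

[9] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814.

[10] Y. Gao and D. F. Sun, *Calibrating least squares covariance matrix problems with equality and inequality constraints*, Report, National University of Singapore, June 2008. Journal version: *Calibrating least squares semidefinite programming with equality and inequality constraints*, SIAM Journal on Matrix Analysis and Applications 31 (2009), pp. 1432–1457.

[11] B. Kummer, *Newton's method for nondifferentiable functions*, in Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.

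[12] L. Liang, D. F. Sun, and K.-C. Toh, *A squared smoothing Newton method for semidefinite programming*, Mathematics of Operations Research, published online 2024, doi:10.1287/moor.2023.0311.

[13] H. Lin, Z. Luo, and S. Zhou, *A semismooth Newton method with spectral correction for sparse nonlinear semidefinite programming*, arXiv:2612.48822.

[14] J. Malick, *A dual approach to semidefinite least-squares problems*, SIAM Journal on Matrix Analysis and Applications 26 (2004), pp. 272–284.

[15] H.-D. Qi and D. F. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM Journal on Matrix Analysis and Applications 28 (2006), pp. 360–385.

[16] L. Qi, D. F. Sun, and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Mathematical Programming 87 (2000), pp. 1–35.

[17] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming 58 (1993), pp. 353–367.

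[18] G. Ravindran and M. S. Gowda, *Regularization of $P_0$-functions in box variational inequality problems*, SIAM Journal on Optimization 11 (2000/01), pp. 748–760.

[19] D. F. Sun, *A regularization Newton method for solving nonlinear complementarity problems*, Applied Mathematics and Optimization 40 (1999), pp. 315–339.

[20] D. F. Sun and J. Sun, *Semismooth matrix-valued functions*, Mathematics of Operations Research 27 (2002), pp. 150–169.

[21] J. Sun, D. F. Sun, and L. Qi, *A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems*, SIAM Journal on Optimization 14 (2004), pp. 783–806.
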